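\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\CI}{\textnormal{\textsc{ConsistentIntensities}}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\dv}{div}

\title{The complexity of exact phase retrieval from $2M$ intensity measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost every signal in $\CC^M$ is determined up to phase by $2M$ well-chosen intensity measurements, and no smaller number suffices.
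Fickus, Mixon, Nelson and Wang proved that in the real case, such minimal ensembles make phase retrieval $\NP$-hard, even for rational signals.
They conjectured that in the complex case too, deciding whether the data are consistent is always $\NP$-complete.
We construct explicit almost injective ensembles of $2M$ Gaussian rational vectors for which exact phase retrieval of signals over any fixed number field takes deterministic polynomial time in the worst case.
The vectors come from an elliptic curve, and the running time is bounded by the Mordell--Weil theorem.
We also construct almost injective ensembles of $2M$ vectors whose consistency problem is complete for the existential theory of the reals.
The conjecture is therefore false for signals in $\CC^M$ unless $\NP=\ER$, and false for signals in $\QQ(i)^M$ unless $\PP=\NP$.
\end{abstract}

\section{Introduction}

An ensemble $\Phi=\{\varphi_n\}_{n=1}^N$ in $\RR^M$ or $\CC^M$, with $M\geq2$, assigns to each signal $x$ its \emph{intensity measurements} $\cA(x):=\{|\langle x,\varphi_n\rangle|^2\}_{n=1}^N$.
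\emph{Phase retrieval} is the task of finding a signal with given intensities.
The intensities depend only on $xx^*$, which records $x$ up to a global phase factor.
The ensemble is \emph{almost injective} if $\cA(x)$ determines $xx^*$ for almost every $x$.
The smallest almost injective ensembles have $M+1$ vectors in the real case~\cite{BCE,FMNW} and $2M$ vectors in the complex case.
For the latter, sufficiency goes back to~\cite{BCE,Fink}, and necessity was asserted in~\cite{FSC} and proved by Xu~\cite{Xu}.
By a \emph{minimal family} we mean a sequence $\{\Phi_M\}_{M\geq2}$ of almost injective ensembles of this smallest size whose entries lie in $\QQ$ or $\QQ(i)$, respectively, and can be computed in time polynomial in $M$.

Must efficient phase retrieval use more than the minimum?
In the real case, Fickus, Mixon, Nelson and Wang~\cite[Section~4]{FMNW} showed that it must, unless $\PP=\NP$.
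For every real minimal family, it is $\NP$-complete to decide whether given rational magnitudes $|\langle x,\varphi_n\rangle|$ are attained by some $x$.
Such an $x$ is automatically rational, so the difficulty is already present for rational signals and exact data.
They conjectured the same $\NP$-completeness for every complex minimal family, and asked how much redundancy a polynomial-time algorithm needs.
The closest results that we know of are these:

\begin{itemize}
\item Consistency is $\NP$-hard for one complex family of size $2M$, by work of Sahinoglou and Cabrera~\cite{SC} as restated in~\cite{FMNW}.
Hardness for real polynomial samples at larger redundancies is proved in~\cite{PS}.
\item Explicit formulas recover almost every complex signal from $3M-2$ intensities~\cite{FSC}, and every complex signal from $4M-4$~\cite{FMNW}.
Algebraic inversion from fewer measurements is studied in~\cite{KE}.
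\item Lattice basis reduction recovers a fixed real signal from $M+1$ Gaussian measurements with high probability~\cite{AHSS,SZB}.
It also recovers a discrete complex signal from a random measurement whose precision is large compared with that of the signal~\cite{GKZ}.
These are not worst-case guarantees for an ensemble fixed in advance.
\end{itemize}

In the next section, we construct a complex minimal family by sampling functions on an elliptic curve.
For this family, phase retrieval amounts to choosing half of the zeros of a known function so that they have a prescribed sum in the group of the curve.

In Section~3, we show that the choice can be made in deterministic polynomial time when the signal has entries in $\QQ(i)$, or in any other fixed number field.
The algorithm takes exact intensities of any bit-length, counts the solutions over that field, and outputs any one of them.
So for exact recovery of rational signals, the complex case needs no redundancy at all, in contrast with the real case.
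The reason is that the coordinates of $aP$, for a point $P$ of infinite order, have about $a^2$ digits.
A subset sum problem on the curve is thus in effect written in unary.

Section~4 turns to the conjecture, which has two readings because complex solutions need not be rational.
If the signal must lie in $\QQ(i)^M$, our algorithm refutes it unless $\PP=\NP$.
If the signal may be any member of $\CC^M$, we refute it unless $\NP=\ER$, by giving a minimal family whose consistency problem is $\ER$-complete.
We also show that the restriction to a fixed number field cannot be removed from our algorithm unless $\PP=\NP$.
We do not determine whether consistency over $\CC$ is $\NP$-hard for every minimal family, and we make no claim about noisy data.

\section{$2M$ almost injective intensity measurements}

To motivate the construction, identify a signal with a polynomial $f$ of degree less than $M$, and let $f^*$ be obtained by conjugating its coefficients.
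Sampling $|f|^2$ at $2M-1$ real points determines $ff^*$.
This leaves the classical ambiguity~\cite{Walther} of choosing one zero from each conjugate pair.
One further sample, at a nonreal point, prescribes the product of the distances from that point to the chosen zeros.
The result is a subset product problem, which we will trade for a subset sum problem in a finitely generated group.
Interpolating a product of functions on a curve is an idea of Chudnovsky and Chudnovsky~\cite{CC}, developed for elliptic curves by Shokrollahi~\cite{Shok}.
Subset sums on elliptic curves over finite fields appear, as a source of hardness, in Cheng's work on codes~\cite{Cheng}.

Throughout, $E$ is the elliptic curve
\[
v^2=u^3+u+1,
\]
with identity $O$ at infinity.
We use two of its points:
\[
R:=(0,1),\qquad T:=(-1,i).
\]
Since $2R=(1/4,-9/8)$ is not integral, $R$ has infinite order by the Nagell--Lutz theorem~\cite[VIII.7.2]{Silverman}.
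Complex conjugation is a group automorphism of $E(\CC)$, and $\overline{T}=-T\neq T$.

A \emph{divisor} is a finite formal sum $D=\sum_Pm_P(P)$ of points with integer coefficients.
It is \emph{effective} if every $m_P\geq0$, and $D'\leq D$ means that $D-D'$ is effective.
Its \emph{degree} is $\sum_Pm_P$, and $\sigma(D):=\sum_Pm_PP$ is its sum in the group $E(\CC)$.
For $k\geq2$, put $e_k:=u^{k/2}$ if $k$ is even and $e_k:=u^{(k-3)/2}v$ if $k$ is odd.
Then
\[
L_d:=\operatorname{span}\{1,e_2,\ldots,e_d\}
\]
is the $d$-dimensional space of functions on $E$ with no poles except for one of order at most $d$ at $O$.
For nonzero $g\in L_d$, write $Z_d(g):=\dv(g)+d(O)$.
We use Abel's theorem in the following form~\cite[III.3.5]{Silverman}: the divisors $Z_d(g)$ are exactly the effective divisors of degree $d$ with sum $O$, and $Z_d(g)$ determines $g$ up to a scalar.

\begin{definition}\label{def.elliptic}
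Put $\gamma(P):=(e_2(P),\ldots,e_{M+1}(P))$.
The \emph{elliptic ensemble} in $\CC^M$ consists of the vectors
\[
\varphi_n:=\gamma(nR)-\gamma(\overline{T}),\qquad n=1,\ldots,2M.
\]
\end{definition}

In this section and the next, $\cA$ refers to this ensemble.
Our inner product is linear in its first argument, so
\[
\langle x,\varphi_n\rangle=f_x(nR),
\qquad\text{where}\qquad
f_x:=\sum_{m=1}^Mx[m]\big(e_{m+1}-e_{m+1}(T)\big).
\]
The map $x\mapsto f_x$ is an isomorphism from $\CC^M$ onto $\{f\in L_{M+1}:f(T)=0\}$.
For $x\neq0$, define
\[
D_x:=Z_{M+1}(f_x)-(T).
\]
Call a divisor \emph{admissible} if it is effective, has degree $M$, and has sum $-T$.
By Abel's theorem, $\CC x\mapsto D_x$ is a bijection from the lines in $\CC^M$ to the admissible divisors.
The following lemma expresses phase retrieval in these terms.

\begin{lemma}\label{lem.factor}
Let $\beta\in[0,\infty)^{2M}$ be nonzero.
There is a unique $G\in L_{2M}$ such that
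\begin{equation}\label{eq.interp}
G(nR)=\frac{\beta_n}{u(nR)+1},\qquad n=1,\ldots,2M.
\end{equation}
Put $\Delta:=Z_{2M}(G)$.
A nonzero $x$ satisfies $\cA(x)=c\beta$ for some $c>0$ if and only if $D_x+\overline{D_x}=\Delta$.
\end{lemma}

\begin{proof}
We have $\dv(u+1)=(T)+(\overline{T})-2(O)$, so the denominators in \eqref{eq.interp} are nonzero.
If a nonzero $g\in L_{2M}$ vanished at $R,2R,\ldots,2MR$, then these points would form $Z_{2M}(g)$.
Their sum is $M(2M+1)R\neq O$, so this is impossible.
As $\dim L_{2M}=2M$, the system \eqref{eq.interp} has a unique solution.

Let $f_x^*$ be obtained from $f_x$ by conjugating its coefficients, and put $G_x:=f_xf_x^*/(u+1)$.
Then
\[
\dv(G_x)=D_x+\overline{D_x}-2M(O),
\]
so $G_x\in L_{2M}$.
Since $nR$ is real, $G_x(nR)=|\langle x,\varphi_n\rangle|^2/(u(nR)+1)$.
By uniqueness, $\cA(x)=c\beta$ is equivalent to $G_x=cG$.
The latter holds for some $c\neq0$ exactly when $D_x+\overline{D_x}=\Delta$.
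Such a $c$ is positive, because $\cA(x)$ and $\beta$ are nonnegative and $\beta\neq0$.
\end{proof}

\begin{theorem}\label{thm.almost}
For every $M\geq2$, the elliptic ensemble is almost injective.
More precisely, there is an open set $U_M\subseteq\CC^M\setminus\{0\}$, with complement of measure zero, such that for every $x\in U_M$, the only admissible divisor $D\leq D_x+\overline{D_x}$ is $D_x$.
\end{theorem}

\begin{proof}
Consider the compact connected complex manifold
\[
X:=\{(P_1,\ldots,P_M)\in E(\CC)^M:P_1+\cdots+P_M=-T\}\cong E(\CC)^{M-1}.
\]
Suppose $D_x=\sum_j(P_j)$, and let $D\leq D_x+\overline{D_x}$ be a different admissible divisor.
Then $D=\sum_{j\in I}(P_j)+\sum_{j\in J}(\overline{P_j})$ for some sets with $|I|+|J|=M$ and $J\neq\emptyset$.
Since $\sigma(D)=\sigma(D_x)$, we get
\begin{equation}\label{eq.flip}
\sum_{j\in J}\overline{P_j}=\sum_{j\notin I}P_j.
\end{equation}
If $|J|=M$, then \eqref{eq.flip} says that $\overline{T}=T$, which is false.
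Otherwise, the left side is a nonconstant antiholomorphic map on $X$, while the right side is holomorphic.
So \eqref{eq.flip} defines a proper closed real-analytic subset of $X$.
The union $Y$ of these subsets over all such $I,J$ is compact and has measure zero.

The admissible divisors form a complete linear system, and the natural map $X\to\CC\mathbb{P}^{M-1}$ that sends $(P_j)_j$ to the line with divisor $\sum_j(P_j)$ is holomorphic.
The two manifolds have equal dimension, so the image of $Y$ is compact and has measure zero.
Let $U_M$ consist of the nonzero vectors on the remaining lines.

Finally, suppose $x\in U_M$ and $\cA(y)=\cA(x)$.
We have $\cA(x)\neq0$, since $f_x$ has at most $M+1<2M$ zeros.
Lemma~\ref{lem.factor} gives $D_y\leq D_x+\overline{D_x}$, and so $D_y=D_x$.
Thus $y=\omega x$ for a scalar $\omega$, and $|\omega|=1$ because the intensities agree.
\end{proof}

\section{Exact phase retrieval in polynomial time}

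Fix a number field $K\subseteq\CC$ that contains $i$ and is closed under complex conjugation.
Every number field lies in such a field, and the main example is $K=\QQ(i)$.
Elements of $K$ are encoded by their rational coordinates in a fixed basis.
Given $\beta$, a \emph{solution over $K$} is a matrix $xx^*\in K^{M\times M}$ with $x\in\CC^M$ and $\cA(x)=\beta$.
In particular, every $x\in K^M$ gives a solution over $K$ for its own intensities.

\begin{theorem}\label{thm.algorithm}
For each fixed $K$ as above, there is a deterministic polynomial-time algorithm with the following behavior.
Given $M\geq2$ and exact intensities $\beta\in(K\cap[0,\infty))^{2M}$ for the elliptic ensemble, it computes the number of solutions over $K$.
Given also a positive integer $t$ not exceeding that number, it outputs the $t$th solution in a fixed order.
If $\beta=\cA(x)$ for some $x\in U_M$, then $xx^*$ is a solution over $K$, and it is the only one.
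\end{theorem}

The ensemble does not depend on $K$ or on the bit-length of the signal, but the degree of the polynomial bound may depend on $K$.
The last assertion does not assume that $x$ is algebraic.

Our first step is to factor $\Delta$.
Factorization of rational polynomials has long been used to invert autocorrelations of integer sequences~\cite{LW,RS}.
By itself it does not give a polynomial bound here, since $\Delta$ may split into $M$ conjugate pairs of points over $K$ and leave $2^M$ choices.

Call a divisor \emph{$K$-rational} if it is invariant under $\Aut(\CC/K)$.
Such a divisor is a sum of \emph{primes}, that is, finite orbits of points, and its sum lies in $E(K)$.
Apart from $(O)$, each prime lies over the roots of a monic irreducible $p\in K[u]$, and there are two cases:
\begin{itemize}
\item If $u^3+u+1\equiv q^2\pmod p$ for some $q\in K[u]$ with $\deg q<\deg p$, then the primes over $p$ are $\sum_{p(\alpha)=0}((\alpha,q(\alpha)))$ and its counterpart for $-q$.
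We encode the former by $(p,q)$.
For $A,B\in K[u]$, the function $A+Bv$ vanishes on it exactly when $p$ divides $A+Bq$.
\item Otherwise, all points over the roots of $p$ form one prime, which we encode by $p$.
The function $A+Bv$ vanishes on it exactly when $p$ divides both $A$ and $B$.
\end{itemize}
Complex conjugation permutes the primes, by conjugating the coefficients of $p$ and $q$.
We encode effective $K$-rational divisors as lists of primes, with repetition.
The next lemma records the standard computations that we need.

\begin{lemma}\label{lem.compute}
The following can be done in deterministic polynomial time.
\begin{itemize}
\item[(i)] Given the $d$ coefficients, in $K$, of a nonzero $g\in L_d$, compute $Z_d(g)$.
\item[(ii)] Given an effective $K$-rational divisor $D$ of degree $d$, compute $\sigma(D)$, and compute a function $g\in L_{d+1}$ with coefficients in $K$ such that $Z_{d+1}(g)=D+(-\sigma(D))$.
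\end{itemize}
\end{lemma}

\begin{proof}
The vector field $\partial:=2v\,\partial_u+(3u^2+1)\,\partial_v$ is tangent to $E$ and has no zeros on $E\setminus\{O\}$.
So $g$ vanishes to order at least $m$ on a prime other than $(O)$ exactly when $g,\partial g,\ldots,\partial^{m-1}g$ all vanish there.
By the description of the primes, these are $K$-linear conditions on the coefficients of $g$, and for $m\leq d+1$ they can be written down in polynomial time.
The multiplicity of $O$ is read from the last nonzero coefficient of $g$.

(i) Write $g=A+Bv$ with $A,B\in K[u]$.
The $u$-coordinate of each zero of $g$ other than $O$ is a root of
\begin{equation}\label{eq.norm}
A^2-(u^3+u+1)B^2.
\end{equation}
This polynomial is nonzero, since the cubic is not a square.
Polynomials over a number field can be factored in deterministic polynomial time, even when the field is part of the input~\cite{Landau,Lenstra}.
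Factor \eqref{eq.norm} over $K$.
For each irreducible factor $p$, factor $v^2-(u^3+u+1)$ over $K[u]/(p)$.
This lists all primes on which $g$ might vanish, and the conditions above give their multiplicities.

(ii) The requirement $Z_{d+1}(g)\geq D$ is a linear system over $K$.
By Abel's theorem, its solution space has dimension one, and a nonzero solution has $Z_{d+1}(g)=D+(-\sigma(D))$.
Solve the system, apply (i) to $g$, and subtract $D$ to find $\sigma(D)$.
\end{proof}

To search among the halves of $\Delta$, we use heights.
Let $h$ denote the absolute logarithmic Weil height of an algebraic number, and let $\hat h$ denote the N\'eron--Tate height on $E(\overline{\QQ})$.
We need three facts~\cite[VIII.6.7, VIII.9.3, VIII.9.6]{Silverman}:
\begin{itemize}
\item[(H1)] The function $\hat h$ is a positive semidefinite quadratic form.
In particular, $\hat h(aP)=a^2\hat h(P)$, and $\hat h^{1/2}$ satisfies the triangle inequality.
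\item[(H2)] The difference $2\hat h(P)-h(u(P))$ is bounded on $E(\overline{\QQ})\setminus\{O\}$.
\item[(H3)] The group $E(K)$ is finitely generated (the Mordell--Weil theorem), and $\hat h$ is positive definite on $E(K)\otimes\RR$.
\end{itemize}
Let $r$ be the rank of $E(K)$.
Counting lattice points in a ball, (H3) gives
\begin{equation}\label{eq.count}
\#\{P\in E(K):\hat h(P)\leq H\}=O\big((1+H)^{r/2}\big).
\end{equation}
By (H2), each of these points has bit-length $O(1+H)$.
The implied constants depend only on $K$.
In particular, $nR$ has bit-length $O(n^2)$.
Hence the entries of the elliptic ensemble have $O(M^3)$ bits and can be computed in polynomial time, and so the elliptic ensembles form a minimal family.

\begin{lemma}\label{lem.few}
Let $\beta\in(K\cap[0,\infty))^{2M}$ be nonzero with bit-length $\ell$, and let $\Delta$ be as in Lemma~\ref{lem.factor}.
The set
\[
\mathcal{S}:=\{\sigma(D):0\leq D\leq\Delta,\ D\text{ is $K$-rational}\}
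\]
has $\ell^{O(1)}$ members, each of bit-length $\ell^{O(1)}$.
\end{lemma}

\begin{proof}
Note that $\ell\geq2M$.
The coefficients of $G$ solve the linear system \eqref{eq.interp}, so they lie in $K$ and have bit-length $\ell^{O(1)}$.
The same is then true of the polynomial \eqref{eq.norm} associated with $G$.
The height of a root of a polynomial exceeds the projective height of its coefficient vector by at most $\log2$.
By (H2), there is therefore a bound $H_0=\ell^{O(1)}$ such that $\hat h(P)\leq H_0$ for every point $P$ of $\Delta$.
If $0\leq D\leq\Delta$, then $\sigma(D)$ is a sum of at most $2M$ of these points.
So (H1) gives
\[
\hat h(\sigma(D))\leq4M^2H_0.
\]
When $D$ is $K$-rational, $\sigma(D)$ lies in $E(K)$, and \eqref{eq.count} applies.
\end{proof}

Thus $\Delta$ may have exponentially many $K$-rational subdivisors, but they have only polynomially many sums.
This allows us to use the usual dynamic program for subset sum.
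We need not know the rank of $E(K)$ or any generators.

\begin{proof}[Proof of Theorem~\ref{thm.algorithm}]
If $\beta=0$, the only solution is $0$, so assume $\beta\neq0$.
The bijection $\CC x\mapsto D_x$ commutes with $\Aut(\CC/K)$, because $T\in E(K)$.
Hence $D_x$ is $K$-rational exactly when $\CC x$ is spanned by a vector $y\in K^M$.
If in addition $D_y+\overline{D_y}=\Delta$, then by Lemma~\ref{lem.factor}, this line carries exactly one solution, namely
\begin{equation}\label{eq.scale}
xx^*=\frac{\beta_n}{|\langle y,\varphi_n\rangle|^2}\,yy^*\in K^{M\times M},
\qquad\text{for any $n$ with $\beta_n\neq0$.}
\end{equation}
Conversely, if $xx^*$ is a solution over $K$, then a nonzero column of it spans $\CC x$.
So solutions over $K$ correspond bijectively to the effective $K$-rational divisors $D$ with
\begin{equation}\label{eq.goal}
D+\overline{D}=\Delta,\qquad\sigma(D)=-T.
\end{equation}

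Compute $G$ from \eqref{eq.interp}, and then $\Delta$ by Lemma~\ref{lem.compute}(i).
Since $G$ has real coefficients, $\overline{\Delta}=\Delta$.
We may therefore write
\[
\Delta=\Lambda+\sum_{j=1}^Jm_j\big(\Pi_j+\overline{\Pi_j}\big),
\]
where $\Lambda$ is a sum of self-conjugate primes and the $2J$ primes $\Pi_j,\overline{\Pi_j}$ are distinct.
If a prime has odd multiplicity in $\Lambda$, then there is no solution over $K$.
Otherwise, the effective $K$-rational divisors satisfying the first equation of \eqref{eq.goal} are
\[
D=\tfrac12\Lambda+\sum_{j=1}^JD_{j,a_j},
\qquad
D_{j,a}:=a\,\Pi_j+(m_j-a)\overline{\Pi_j},
\qquad
a_j\in\{0,\ldots,m_j\}.
\]
Different sequences $(a_j)_j$ give different divisors.
Compute $\sigma(\frac12\Lambda)$ and all the points $\sigma(D_{j,a})$ by Lemma~\ref{lem.compute}(ii).

For $j=0,\ldots,J$ and $P\in E(K)$, let $N_j(P)$ count the sequences $(a_1,\ldots,a_j)$ with
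\[
\sigma\big(\tfrac12\Lambda+D_{1,a_1}+\cdots+D_{j,a_j}\big)=P.
\]
Then $N_0$ is the indicator function of $\sigma(\frac12\Lambda)$, and
\begin{equation}\label{eq.dp}
N_j(P)=\sum_{a=0}^{m_j}N_{j-1}\big(P-\sigma(D_{j,a})\big).
\end{equation}
Store each $N_j$ as a table of its nonzero values, with points given by their coordinates.
The table for $N_j$ is built by adding each $\sigma(D_{j,a})$ to each point in the table for $N_{j-1}$ and merging duplicates.
Every point so obtained lies in $\mathcal{S}$, and every count is at most $2^M$, since $\sum_jm_j\leq M$.
By Lemma~\ref{lem.few}, all the tables are computed in polynomial time.

The number of solutions is $N_J(-T)$.
Order them lexicographically by $(a_J,\ldots,a_1)$.
The terms of \eqref{eq.dp} count the solutions with each value of $a_J$, then of $a_{J-1}$, and so on, which locates the $t$th divisor $D$.
Lemma~\ref{lem.compute}(ii) gives a function over $K$ with $Z_{M+1}(g)=D+(T)$.
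It equals $f_y$ for some $y\in K^M$, and we output \eqref{eq.scale}.

Finally, suppose $\beta=\cA(x)$ with $x\in U_M$.
The divisor $\Delta=D_x+\overline{D_x}$ is $K$-rational.
So for each $\tau\in\Aut(\CC/K)$, the divisor $\tau D_x$ is admissible and satisfies $\tau D_x\leq\Delta$.
Theorem~\ref{thm.almost} forces $\tau D_x=D_x$.
Thus $D_x$ is $K$-rational, and it is the only effective divisor satisfying \eqref{eq.goal}.
\end{proof}

For reference, here are the construction and the algorithm together.

\medskip
\noindent\textbf{Measurement design}
\begin{itemize}
\item On $v^2=u^3+u+1$, compute the multiples $R,2R,\ldots,2MR$ of $R=(0,1)$
\item Let $\gamma$ list the first $M$ of the monomials $u,v,u^2,uv,u^3,u^2v,\ldots$
\item Measure against $\varphi_n=\gamma(nR)-\gamma(-1,-i)$
\end{itemize}

\noindent\textbf{Phase retrieval procedure}
\begin{itemize}
\item Interpolate $G$ from \eqref{eq.interp}, and factor its divisor $\Delta$ over $K$
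\item Build the tables \eqref{eq.dp}, and trace back from $-T$ to find a divisor $D$ satisfying \eqref{eq.goal}
\item Solve a linear system for $y$ with $D_y=D$, and rescale by \eqref{eq.scale}
\end{itemize}

\section{The computational complexity of consistency}

We state the decision problem of~\cite{FMNW} for complex ensembles, with the field of the signal made explicit.

\begin{problem}
Let $\cF=\{\Phi_M\}_{M\geq2}$ be a complex minimal family, and let $\mathbb{F}$ be $\QQ(i)$ or $\CC$.
An instance of $\CI_{\mathbb{F}}[\cF]$ consists of $M\geq2$ and nonnegative rationals $b_1,\ldots,b_{2M}$.
It asks whether some $x\in\mathbb{F}^M$ satisfies $|\langle x,\varphi_n\rangle|=b_n$ for every member $\varphi_n$ of $\Phi_M$.
\end{problem}

\begin{conjecture}[Fickus, Mixon, Nelson and Wang~\cite{FMNW}]\label{conj}
For every complex minimal family $\cF$, the problem $\CI_{\mathbb{F}}[\cF]$ is $\NP$-complete.
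\end{conjecture}

The direct reading of their conjecture has $\mathbb{F}=\CC$.
In the real case, however, the fields $\QQ$ and $\RR$ give the same problem, and membership in $\NP$ is proved by taking the rational signal as a certificate.
So $\mathbb{F}=\QQ(i)$ is also a natural reading, and we treat it first.

\begin{corollary}\label{cor.rational}
For the family $\cF$ of elliptic ensembles, $\CI_{\QQ(i)}[\cF]$ is in $\PP$.
Hence Conjecture~\ref{conj} is false for $\mathbb{F}=\QQ(i)$, unless $\PP=\NP$.
\end{corollary}

\begin{proof}
We may assume that some $b_n$ is nonzero.
Apply Theorem~\ref{thm.algorithm} with $K=\QQ(i)$ to the squares of the given magnitudes.
A signal in $\QQ(i)^M$ with these magnitudes gives a solution over $K$.
Conversely, the solution \eqref{eq.scale} is attained by $x:=b_ny/\langle y,\varphi_n\rangle\in\QQ(i)^M$.
\end{proof}

For $\mathbb{F}=\CC$, the problem can instead be too hard.
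Recall that $\ER$ is the class of problems with a polynomial-time many-one reduction to deciding whether a system of integer polynomial equations has a real solution.
One has $\NP\subseteq\ER\subseteq\mathsf{PSPACE}$~\cite{Canny,Schaefer}, and the first inclusion is generally expected to be strict.

\begin{theorem}\label{thm.er}
There is a complex minimal family $\cF$, with entries in $\{0,\pm1,\pm i\}$, for which $\CI_{\CC}[\cF]$ is $\ER$-complete.
Hence Conjecture~\ref{conj} is false for $\mathbb{F}=\CC$, unless $\NP=\ER$.
\end{theorem}

As in Finkelstein's ensemble~\cite{Fink}, we use pairs of measurements that leave two choices for each entry, and one last measurement that separates all the choices.
Let $k$ be the largest integer $k\geq0$ with $2k+\binom{k}{2}\leq M-3$, taking $k=0$ when $M=2$.
Put $s:=M-1-\binom{k}{2}$, and index the entries of $x$ by $0,\ldots,M-1$.
Assign the indices $s+1,\ldots,M-1$, in lexicographic order, to the pairs $1\leq a<b\leq k$.
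Define linear forms $p_a(x):=x[a]+x[k+a]$ for $a=1,\ldots,k$, and
\[
\lambda_m(x):=
\begin{cases}
x[0]&\text{if }1\leq m\leq s,\\
p_a(x)-p_b(x)&\text{if $m$ is assigned to the pair $a<b$.}
\end{cases}
\]
The \emph{linkage ensemble} is given by the following $2M$ linear forms $\langle x,\varphi_n\rangle$:
\begin{equation}\label{eq.forms}
x[0],
\qquad
x[m]\ \text{ and }\ x[m]-\lambda_m(x)\quad(1\leq m<M),
\qquad
ix[0]+\sum_{m=1}^{M-1}x[m].
\end{equation}
To prove that it is almost injective, we transfer uniqueness from one generic point to all others, a common device in rigidity theory (compare~\cite{Connelly}).

\begin{lemma}\label{lem.linkage}
For every $M\geq2$, the linkage ensemble is almost injective.
\end{lemma}

\begin{proof}
Since $|x[0]|$ is measured, we may divide by $x[0]$.
It then suffices to show that almost every member of $X:=\{x:x[0]=1\}$ is determined within $X$ by its intensities.
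For a linear form $\psi$, let $\psi^*$ have the conjugate coefficients.
Given $x\in X$, consider the equations
\begin{equation}\label{eq.complexified}
\psi(\xi)\,\psi^*(\eta)=\psi(x)\,\psi^*(\overline{x})
\qquad\text{for every form $\psi$ in \eqref{eq.forms},}
\end{equation}
in unknowns $\xi,\eta\in X$.
Put $\rho_m:=m$ for $1\leq m\leq s$ and $\rho_m:=0$ for $m>s$, and let
\[
W:=\{x\in X:|x[m]-\rho_m-i2^m\delta|<\delta^2\text{ for }1\leq m<M\}.
\]
We claim that if $\delta>0$ is small enough and $x\in W$, then \eqref{eq.complexified} forces $\xi=x$.
Below, implied constants depend only on $M$.

We first show that there are signs $\varepsilon_m=\pm1$ with
\begin{equation}\label{eq.signs}
\xi[m]=\rho_m+i\varepsilon_m2^m\delta+O(\delta^2),
\qquad
\eta[m]=\rho_m-i\varepsilon_m2^m\delta+O(\delta^2).
\end{equation}
For $m\leq s$, the two equations indexed by $m$ give $\xi[m]\eta[m]=|x[m]|^2$ and $\xi[m]+\eta[m]=2\operatorname{Re}x[m]$.
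So $\{\xi[m],\eta[m]\}=\{x[m],\overline{x[m]}\}$.
This proves \eqref{eq.signs} for these $m$, with $\varepsilon_m=1$ exactly when $\xi[m]=x[m]$.

Now let $m>s$ be assigned to $a<b$, and put $c:=2(a-b)\neq0$ and $\mu:=\lambda_m(\xi)$.
By the previous case, $\lambda_m(\eta)=\overline{\mu}$.
Both $\mu$ and $\lambda_m(x)-x[m]$ have real part $c+O(\delta^2)$ and imaginary part $O(\delta)$.
The two equations indexed by $m$ therefore give
\begin{align*}
\xi[m]\overline{\mu}+\eta[m]\mu&=|\mu|^2+|x[m]|^2-|x[m]-\lambda_m(x)|^2=O(\delta^2),\\
\xi[m]\overline{\mu}\cdot\eta[m]\mu&=|\mu|^2|x[m]|^2=c^24^m\delta^2+O(\delta^3).
\end{align*}
By the quadratic formula, $\xi[m]\overline{\mu}$ and $\eta[m]\mu$ equal $\pm ic2^m\delta+O(\delta^2)$, with opposite signs.
Since $\mu=c+O(\delta)$, this proves \eqref{eq.signs}.

For the last form in \eqref{eq.forms}, the left side of \eqref{eq.complexified} is now
\[
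\Big(\sum_m\rho_m\Big)^2+1+2\delta\sum_m\varepsilon_m2^m+O(\delta^2).
\]
The right side has the same expansion with every $\varepsilon_m$ replaced by $1$.
For small $\delta$, all the signs must therefore be $1$.
Then $\xi[m]=x[m]$ for $m\leq s$.
For $m>s$, it follows that $\mu=\lambda_m(x)$, so the two roots above are $x[m]\overline{\mu}$ and $\overline{x[m]}\mu$, and $\varepsilon_m=1$ selects $\xi[m]=x[m]$.
This proves the claim.

Call $x\in X$ generic if the real and imaginary parts of $x[1],\ldots,x[M-1]$ are algebraically independent over $\QQ$.
Almost every $x$ is generic, so $W$ contains a generic point $w$.
For any generic $x$, there is an automorphism $\tau$ of $\CC$ that fixes $i$ and carries the real coordinates of $x$ to those of $w$.
Suppose $y\in X$ has the same intensities as $x$.
Then $(y,\overline{y})$ solves \eqref{eq.complexified} for $x$, and so $(\tau y,\tau\overline{y})$ solves it for $w$.
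The claim gives $\tau y=w=\tau x$, that is, $y=x$.
\end{proof}

We reduce from the following problem, which Schaefer~\cite{Schaefer} proved to be $\ER$-complete.

\begin{problem}[Unit linkage realizability]
Given a graph on $\{1,\ldots,k\}$, are there points $z_1,\ldots,z_k\in\CC$, not necessarily distinct, with $|z_a-z_b|=1$ for every edge $ab$?
\end{problem}

\begin{proof}[Proof of Theorem~\ref{thm.er}]
By Lemma~\ref{lem.linkage}, the linkage ensembles form a minimal family.
Consistency is a system of real quadratic equations, so the problem is in $\ER$.

Given a graph on $k\geq2$ vertices, take $M:=3+2k+\binom{k}{2}$, so that $s=2k+2$.
Prescribe magnitude $0$ for the first and last forms in \eqref{eq.forms}, and prescribe
\[
\big(|x[m]|,\,|x[m]-\lambda_m(x)|\big)=
\begin{cases}
(k,k)&\text{if }1\leq m\leq2k,\\
(k^3,k^3)&\text{if }m\in\{2k+1,2k+2\},\\
(0,1)&\text{if $m$ is assigned to an edge,}\\
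(2k,2k)&\text{if $m$ is assigned to a non-edge.}
\end{cases}
\]
If $x$ attains these magnitudes, then the points $z_a:=p_a(x)$ realize the linkage.

Conversely, take a realization, and translate each component so that all $|z_a|\leq k$.
Recall that every complex number of modulus at most $2\rho$ is a sum of two numbers of modulus $\rho$.
Set $x[0]:=0$, and write $z_a=x[a]+x[k+a]$ with both terms of modulus $k$.
For an edge, set $x[m]:=0$.
For a non-edge $ab$, write $z_a-z_b$ as a sum of two numbers of modulus $2k$, and let $x[m]$ be one of them.
The entries chosen so far have a sum of modulus at most $2k^2+2k\binom{k}{2}\leq2k^3$.
We can therefore cancel it with $x[2k+1]$ and $x[2k+2]$, each of modulus $k^3$.
The resulting $x$ has all the prescribed magnitudes.
\end{proof}

Since $\CI_{\CC}[\cF]$ always lies in $\ER$, it lies in $\NP$ for all minimal families if and only if $\NP=\ER$.

Our last result returns to the elliptic ensembles and shows why Theorem~\ref{thm.algorithm} fixes a number field.
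Over $\overline{\QQ}$, the group of the curve has infinite rank, and subset sums become hard again.
Here the input consists of rational intensities, whose square roots need not be rational.

\begin{theorem}\label{thm.sharp}
For the elliptic ensembles, it is $\NP$-hard to decide whether a given $\beta\in\QQ^{2M}$ equals $\cA(x)$ for some $x\in\CC^M$.
\end{theorem}

\begin{proof}
We reduce from satisfiability of formulas in conjunctive normal form in which every variable occurs exactly twice unnegated and once negated.
This is $\NP$-hard by a standard argument~\cite{Tovey}: replace the occurrences of each variable by new variables, join these in a cycle of implications, and replace a new variable by its negation where necessary.

We first construct many independent points.
For a prime number $p$, put $n_p:=p^3+4p^2+3p+1$.
A point of $E$ with $u=-1-1/p$ has $v^2=-n_p/p^3$.
By (H1) and (H2), it has infinite order once $p$ exceeds an absolute constant.
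Its field is $\QQ(\sqrt{-pn_p})$, which differs from $\QQ(i)$ because $p\nmid n_p$.
Another prime $p'$ gives the same field only if $p'$ divides $n_p$, and equality of the fields is decided by testing whether $pn_pp'n_{p'}$ is a square.
So a greedy search through the primes finds, in polynomial time, one such point $B_\nu$ of infinite order for each variable and each clause $\nu$, with distinct fields.

Every Galois automorphism sends $B_\nu$ to $\pm B_\nu$ and $T$ to $\pm T$.
The corresponding characters are distinct, and each $B_\nu$ is nonzero in $E(\overline{\QQ})\otimes\QQ$.
Hence, for integers $a$ and $a_\nu$,
\begin{equation}\label{eq.independent}
aT+\sum_\nu a_\nu B_\nu=O
\quad\Longrightarrow\quad
a_\nu=0\text{ for all }\nu.
\end{equation}
Let $Q_1,\ldots,Q_M$ be the following list of points:
\begin{itemize}
\item the point $T$;
\item the point $2B_c$, for each clause $c$;
\item the points $5B_y$ and $B_y$, for each variable $y$;
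\item the points $B_c+aB_y$ and $B_c-aB_y$, for each occurrence of a variable $y$ in a clause $c$, where $a=1$ if the occurrence is unnegated and $a=3$ if it is negated.
\end{itemize}
Each of them satisfies $\overline{Q_j}=-Q_j\neq Q_j$.
Put $G:=\prod_{j=1}^M(u-u(Q_j))$, so that
\[
\Delta:=Z_{2M}(G)=\sum_{j=1}^M\big((Q_j)+(-Q_j)\big).
\]
The factors of the first three types are rational.
Galois automorphisms permute the two factors belonging to an occurrence, so their product is rational, and it can be computed in a biquadratic field.
Thus $G\in\QQ[u]$ is computable in polynomial time.
The increasing function $u^3+u+1$ is negative at each $u(Q_j)$, since $v(Q_j)$ is imaginary, and it is positive at each $u(nR)$.
So $u(nR)>u(Q_j)$ for all $n$ and $j$, and the numbers $\beta_n:=(u(nR)+1)G(nR)$ are positive rationals.

By Lemma~\ref{lem.factor}, $\beta$ is attained exactly when $\sum_j\pm Q_j=-T$ for some choice of signs.
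By \eqref{eq.independent}, this happens exactly when the signs can be chosen to make the coefficient of every $B_\nu$ vanish.
The two points of an occurrence contribute either $\pm2B_c$ or $\pm2aB_y$.
Call the occurrence \emph{used} in the first case and \emph{unused} in the second.

The coefficient of $B_c$ can be made zero exactly when an odd number of the occurrences in $c$ are used.
For a variable $y$, the unused occurrences carry some of the weights $2,2,6$, and a signed sum of those weights must cancel $\pm5\pm1\in\{\pm4,\pm6\}$.
This is possible for the multisets $\{6\}$, $\{2,6\}$, $\{2,2,6\}$ and $\{2,2\}$, and impossible for $\{2\}$ and $\emptyset$.
In other words, it is possible exactly when $y$ is not used both negated and unnegated.

Given a satisfying assignment, use one true occurrence from each clause.
Conversely, given valid signs, make every used occurrence true, which satisfies every clause.
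So $\beta$ is attained if and only if the formula is satisfiable.
\end{proof}

Theorems~\ref{thm.algorithm} and~\ref{thm.sharp} concern the same ensembles.
Hardness of consistency over $\CC$ is therefore no obstacle to recovering rational signals efficiently, whereas in the real case it is.
One part of Conjecture~\ref{conj} is left open by these results: is $\CI_{\CC}[\cF]$ at least $\NP$-hard for every complex minimal family?

\begin{thebibliography}{99}

\bibitem{AHSS}
A.~Andoni, D.~Hsu, K.~Shi, X.~Sun, Correspondence retrieval, Proc. Conference on Learning Theory (2017) 105--126.

\bibitem{BCE}
R.~Balan, P.~Casazza, D.~Edidin, On signal reconstruction without phase, Appl. Comput. Harmon. Anal. 20 (2006) 345--356.

\bibitem{Canny}
J.~Canny, Some algebraic and geometric computations in PSPACE, Proc. 20th ACM Symposium on Theory of Computing (1988).

\bibitem{Cheng}
Q.~Cheng, Hard problems of algebraic geometry codes, IEEE Trans. Inform. Theory 54 (2008) 402--406.

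\bibitem{CC}
D.~V.~Chudnovsky, G.~V.~Chudnovsky, Algebraic complexities and algebraic curves over finite fields, J. Complexity 4 (1988) 285--316.

\bibitem{Connelly}
R.~Connelly, Generic global rigidity, Discrete Comput. Geom. 33 (2005) 549--563.

\bibitem{FMNW}
M.~Fickus, D.~G.~Mixon, A.~A.~Nelson, Y.~Wang, Phase retrieval from very few measurements, Linear Algebra Appl. 449 (2014) 475--499; arXiv:1307.7176.

\bibitem{Fink}
J.~Finkelstein, Pure-state informationally complete and ``really'' complete measurements, Phys. Rev. A 70 (2004) 052107.

\bibitem{FSC}
S.~T.~Flammia, A.~Silberfarb, C.~M.~Caves, Minimal informationally complete measurements for pure states, Found. Phys. 35 (2005) 1985--2006.

\bibitem{GKZ}
D.~Gamarnik, E.~C.~K{\i}z{\i}lda\u{g}, I.~Zadik, Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection, IEEE Trans. Inform. Theory 67 (2021) 8109--8139.

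\bibitem{KE}
F.~J.~Kir\'aly, M.~Ehler, The algebraic approach to phase retrieval and explicit inversion at the identifiability threshold, arXiv:1402.4053.

\bibitem{Landau}
S.~Landau, Factoring polynomials over algebraic number fields, SIAM J. Comput. 14 (1985) 184--195.

\bibitem{LW}
P.~Lemke, M.~Werman, On the complexity of inverting the autocorrelation function of a finite integer sequence, and the problem of locating $n$ points on a line, given the $\binom{n}{2}$ unlabelled distances between them, IMA Preprint 453 (1988).

\bibitem{Lenstra}
A.~K.~Lenstra, Factoring polynomials over algebraic number fields, in: Computer Algebra (EUROCAL '83), Lecture Notes in Comput. Sci. 162, Springer, 1983, 245--254.

\bibitem{PS}
M.~R.~Przyby{\l}ek, P.~Siedlecki, Information-based complexity vs computational complexity in phaseless polynomial interpolation, arXiv:2603.21008.

\bibitem{RS}
J.~Rosenblatt, P.~D.~Seymour, The structure of homometric sets, SIAM J. Algebraic Discrete Methods 3 (1982) 343--350.

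\bibitem{SC}
H.~Sahinoglou, S.~D.~Cabrera, On phase retrieval of finite-length sequences using the initial time sample, IEEE Trans. Circuits Syst. 38 (1991) 954--958.

\bibitem{Schaefer}
M.~Schaefer, Realizability of graphs and linkages, in: Thirty Essays on Geometric Graph Theory, Springer, 2013, 461--482.

\bibitem{Shok}
M.~A.~Shokrollahi, Optimal algorithms for multiplication in certain finite fields using elliptic curves, SIAM J. Comput. 21 (1992) 1193--1198.

\bibitem{Silverman}
J.~H.~Silverman, The Arithmetic of Elliptic Curves, 2nd ed., Springer, 2009.

\bibitem{SZB}
M.~J.~Song, I.~Zadik, J.~Bruna, On the cryptographic hardness of learning single periodic neurons, Adv. Neural Inf. Process. Syst. 34 (2021).

\bibitem{Tovey}
C.~A.~Tovey, A simplified NP-complete satisfiability problem, Discrete Appl. Math. 8 (1984) 85--89.

\bibitem{Walther}
A.~Walther, The question of phase retrieval in optics, Optica Acta 10 (1963) 41--49.

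\bibitem{Xu}
Z.~Xu, The minimum number of measurements for almost-everywhere complex phase retrieval, arXiv:2608.15003.

\end{thebibliography}

\end{document}
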